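# Optimal Splitting of Gradient LP-Forms in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LP-form bounds a function on a box by a linear program, and the bound depends on how the function is split into a sum. The worst-case accuracy of the best splitting is determined, up to absolute constants, for forms built from vertex values and gradient inclusions over the whole box. With $N$ subfunctions or vertices in dimension $n$, the normalized loss has order $n/\sqrt N$ for $N\le n$, and order $\sqrt{n/\ln(eN/n)}$ for $n\le N\le 2^n$. Without splitting it has order $n$. The splittings that attain these orders use exact gradient ranges and the value of the minimum, so that half of the result is an existence theorem. The lower bound persists if we add either range inclusions with a fixed relative excess, or exact convex envelopes of subfunctions that omit a variable.

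## 1 Introduction

Branch and bound methods for global optimization need a lower bound on

$$\min f(x),\qquad x\in X=X_1\times\cdots\times X_n,$$

for many boxes $X$. Bounds computed from a gradient inclusion converge quadratically as the box shrinks, but their error contains one term for each variable. This factor of $n$ is costly, because subdivision raises it to a power proportional to the dimension.

Mentzer's LP-forms [13] have a freedom that the mean value form lacks. The function is written as a sum, each subfunction is expanded from vertices of the box, and a linear program combines the expansions. The result depends on the chosen sum, which [13] takes as given.

We ask how much can be gained by choosing the sum and the vertices as well as possible. For forms that use only vertex values and gradient inclusions over the whole box, we find the exact order of the answer at every size. With exact gradient ranges, a suitable splitting into fewer than $4n$ subfunctions reduces the factor $n$ to $\sqrt n$. No such form of polynomial size does better than order $\sqrt{n/\ln n}$, and exponential size is necessary and sufficient to remove the factor.

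### 1.1 Splittings and LP-Forms

Let $f\in C^1(X)$, write $w(\cdot)$ for the width of an interval, and put

$$a_i=w(X_i)\,w(\partial_i f(X)),\qquad \omega=\max_i a_i .$$

A *splitting* is a representation $f=\sum_{j=1}^m f_j$ with all $f_j\in C^1(X)$. Give each $f_j$ a nonempty set $V_j$ of vertices of $X$ and intervals $G_{ji}\supseteq\partial_i f_j(X)$. Each $v\in V_j$ supplies an affine minorant of $f_j$, the *gradient row*

$$\ell_{jv}(x)=f_j(v)+\sum_{i:\,v_i=\underline X_i}\underline G_{ji}(x_i-v_i)+\sum_{i:\,v_i=\overline X_i}\overline G_{ji}(x_i-v_i).$$

The resulting lower bound is

$$L=\min_{x\in X}\ \sum_j\ \max_{v\in V_j}\ \ell_{jv}(x). \tag{1.1}$$

This is the primal program of [13, Section 3] without its range constraints, which we take up in Section 4. Bounds on the maximum are obtained from $-f$.

**Definition.** We call (1.1) a *gradient LP-form*. Its *loss* is $\min_X f-L$. Its *size* is the smaller of $m$ and $|\bigcup_jV_j|$.

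Thus a form of size $N$ may use all $2^n$ vertices with $N$ subfunctions, or any number of subfunctions with $N$ vertices.

These quantities are unchanged by shifting and scaling the coordinates. Unless stated otherwise we take $X=Q=[-1,1]^n$.

**Definition.** A function $g\in C^1(Q)$ is *monotone from* the vertex $v$ if $v_i\,\partial_i g\le0$ on $Q$ for all $i$.

Such a function is smallest at $v$. Three facts follow directly from the formula for a row.

- The residual $f_j-\ell_{jv}$ is monotone from $v$ and vanishes at $v$, so it is nonnegative.
- If the $G_{ji}$ are the exact ranges and $f_j$ is monotone from $v$, then $\ell_{jv}\ge f_j(v)$ on $Q$.
- With exact ranges, adding an affine function to $f_j$ adds it to every row of $f_j$.

### 1.2 Earlier Inclusion Methods

With exact gradient ranges, Baumann's optimally centered mean value form [2] loses at most $\frac14\sum_i a_i$. Vertex expansions appear in Neumaier's linear boundary value form [15] and in the admissible simplex form of Messine and Lagouanelle [14]. The latter is compared with Baumann's form in [7], and related relaxations on simplices are studied in [4].

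The loss of these forms on a box has order $n\omega$ in the worst case. For $f=-\|x\|_2^2$ on $Q$ we have $\omega=8$. Baumann's form loses $n$, and the unsplit form (1.1) loses $2n$ even with every vertex.

Rewriting a function to expose monotone parts is also an established idea. The dual program in [13] distributes given subfunctions among monotone groups. Occurrence grouping [1] does something similar with the occurrences of a variable. Tuy [18] works with differences of increasing functions, which correspond here to two opposite vertices. We know of no earlier result that determines how the best splitting changes the dependence on dimension.

### 1.3 Size and Accuracy

Throughout, we write

$$t=t(n,N)=\begin{cases}\sqrt N&\text{if } N\le n,\\ \sqrt{n\ln(eN/n)}&\text{if } N\ge n.\end{cases}$$

This is also the order in Spencer's discrepancy theorem [17]. Theorems 3 and 6 show that, for $1\le N\le2^n$, the best gradient LP-form of size at most $N$ has worst-case loss

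$$\Theta\big(\omega\,n/t\big),$$

with absolute constants. Some cases are listed below, where $0<\gamma\le1$ is fixed.

| Size $N$ | $2$ | $n^{\gamma}$ | $n^{1+\gamma}$ | $2^{\gamma n}$ |
|---|---|---|---|---|
| Order of loss$/\omega$ | $n$ | $n^{1-\gamma/2}$ | $\sqrt{n/\ln n}$ | $1$ |

We construct the splittings in Section 2 and prove their optimality in Section 3. Section 4 treats range inclusions and the number of boxes needed in a subdivision.

## 2 Monotone Splittings

We want to write $f$, up to a constant, as a sum of positive functions that are each monotone from a vertex. Each summand will be a ridge function pointing away from its vertex. A common shift in their arguments will make the sum equal to $f$. The shift plays the role of the normalizing constant in a softmax or in a projection onto a simplex.

Fix a list of $N$ vertices, with repetitions allowed, and let $\langle\cdot\rangle$ denote the average over $v$ in the list. Given $b_i\ge0$, put

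$$u_v(x)=\sum_i b_iv_ix_i .$$

**Lemma 1** *Let $\psi:\mathbf R\to(0,\infty)$ be convex and $C^1$, with $\psi'>0$. Let $B,\eta>0$. Suppose that for each $x\in Q$ there is an $s_0=s_0(x)$ such that*

$$\big\langle\psi(s_0-u_v(x))\big\rangle\le B,\qquad \big\langle(1\pm v_i)\,\psi'(s_0-u_v(x))\big\rangle\ge\eta \tag{2.1}$$

*for all $i$ and both signs. Then every $f\in C^1(Q)$ with all $a_i\le2b_i$ has a splitting into $N$ subfunctions whose gradient LP-form, with the listed vertices and exact gradient ranges, loses at most $B/\eta$.*

**Proof.** First suppose that $|\partial_if|\le b_i$ for all $i$. Define $s(x)$ by

$$\big\langle\psi(s(x)-u_v(x))\big\rangle=B+\eta\,\big(f(x)-\min f\big). \tag{2.2}$$

The left side is strictly increasing and unbounded in $s$. By (2.1) there is a unique solution, and $s(x)\ge s_0(x)$. The implicit function theorem shows that $s$ is $C^1$.

Since $\psi'$ is nondecreasing, the second inequality of (2.1) also holds at $s(x)$. With $\psi'$ evaluated at $s(x)-u_v(x)$, it says that

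$$\eta+|\langle v_i\psi'\rangle|\le\langle\psi'\rangle .$$

Differentiating (2.2) gives

$$\langle\psi'\rangle\,\partial_is=\eta\,\partial_if+b_i\langle v_i\psi'\rangle ,$$

and therefore $|\partial_is|\le b_i$. Now set

$$g_v(x)=\frac{\psi(s(x)-u_v(x))}{\eta N}.$$

This function is positive. It is monotone from $v$, because $v_i\partial_ig_v$ is a positive multiple of $v_i\partial_is-b_i\le0$. By (2.2),

$$f=\sum_vg_v+\min f-B/\eta .$$

The row of $g_v$ at $v$ is positive on $Q$. Absorbing the constant into one subfunction gives $L\ge\min f-B/\eta$.

For general $f$, let $\lambda_i$ be the point of $\partial_if(Q)$ nearest zero, and put $f_0=f-\lambda\cdot x$. Then $|\partial_if_0|\le a_i/2\le b_i$ and $\lambda_i\partial_if_0\ge0$. Hence $f_0$ has a minimizer with $x_i=-\operatorname{sign}\lambda_i$ whenever $\lambda_i\neq0$, so

$$\min f=\min f_0-\|\lambda\|_1 .$$

Split $f_0$ as above and add $\lambda\cdot x$ to one subfunction. The bound falls by at most $\|\lambda\|_1$, so the loss does not increase. □

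### 2.1 Hadamard Vertices

Condition (2.1) holds with small $B/\eta$ if, at every point of the box, most of the numbers $u_v(x)$ are small. Orthogonal vertices have this property.

**Theorem 2** *Let $q$ be a power of two. There is a set of at most $2q$ vertices with which every $f\in C^1(Q)$ has a gradient LP-form with $2q$ subfunctions, exact gradient ranges, and loss at most*

$$\frac32\Big(\sum_ia_i^2\Big)^{1/2}\quad\text{if } q\ge n,\qquad\qquad \frac{3\,\omega n}{\sqrt{2q}}\quad\text{if } q\le n .$$

**Proof.** Take $b_i=a_i/2$. Distribute the coordinates as evenly as possible among $q$ classes, and let $c(i)$ be the class of $i$. Let $H$ be a Hadamard matrix of order $q$. We use the $2q$ vertices $\pm(H_{k,c(i)})_{i=1}^n$, for $1\le k\le q$. Orthogonality gives, for every $x\in Q$,

$$\langle u_v(x)^2\rangle=\sum_c\Big(\sum_{c(i)=c}b_ix_i\Big)^2\le\sum_c\Big(\sum_{c(i)=c}b_i\Big)^2=:\sigma^2 .$$

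If $\sigma=0$, then $f$ is affine and the loss is zero. Otherwise take $s_0=2\sigma$, $\kappa=\sigma/8$, and

$$\psi(y)=\kappa e^{y/\kappa}\quad(y\le0),\qquad \psi(y)=\kappa+y\quad(y\ge0).$$

The list is symmetric under $v\mapsto-v$. By Chebyshev's inequality, at most one eighth of it has $u_v>2\sigma$. On the rest, $\psi'(s_0-u_v)=1$. Since $\langle1\pm v_i\rangle=1$ and $1\pm v_i\le2$, we may take $\eta=3/4$.

For $u\ge0$ we have $(u-2\sigma)_+\le u^2/(8\sigma)$. Using symmetry again,

$$\langle\psi(2\sigma-u_v)\rangle\le\kappa+2\sigma+\langle(u_v-2\sigma)_+\rangle\le\frac\sigma8+2\sigma+\frac\sigma{16}<\frac{9\sigma}4 .$$

Lemma 1 bounds the loss by $3\sigma$. If $q\ge n$, then $\sigma=\|a\|_2/2$. If $q\le n$, each class has at most $2n/q$ members, so $\sigma^2\le\omega^2n^2/(2q)$. □

In particular, fewer than $4n$ subfunctions replace the sum of the $a_i$ in the classical estimate by their Euclidean norm.

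### 2.2 Random Vertices

Longer lists give a further logarithmic gain. We need three standard facts [16, Lemmas 26.2, 26.9 and 26.4]. Let $v^1,\dots,v^N$ be independent and identically distributed, and let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, independent of the $v^j$.

- *Symmetrization.* For a bounded family of functions $h_x$ and either sign,
$$\mathbf E\sup_x\pm\big(\langle h_x\rangle-\mathbf Eh_x\big)\le\frac2N\,\mathbf E\sup_x\sum_j\epsilon_jh_x(v^j).$$
- *Contraction.* If the $\phi_j$ are $K$-Lipschitz and $A\subset\mathbf R^N$ is bounded, then
$$\mathbf E\sup_{y\in A}\sum_j\epsilon_j\phi_j(y_j)\le K\,\mathbf E\sup_{y\in A}\sum_j\epsilon_jy_j .$$
- *Bounded differences.* If changing one $v^j$ changes $D(v^1,\dots,v^N)$ by at most $d$, then $\Pr(D\ge\mathbf ED+z)\le e^{-2z^2/(Nd^2)}$ for $z>0$.

**Theorem 3** *There is an absolute constant $C$ with the following property. For $1\le N\le2^n$ there is a set of at most $N$ vertices with which every $f\in C^1(Q)$ has a gradient LP-form with at most $N$ subfunctions, exact gradient ranges, and loss at most $C\omega n/t$.*

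**Proof.** For $N=1$, any row of $f$ is within $\sum_ia_i\le n\omega$ of $f$.

Let $r=N/n$ and let $r_0$ be a large absolute constant. If $N\ge2$ and $r\le r_0$, apply Theorem 2 with the largest power of two $q\le\min(N/2,n)$. This suffices, because $q\ge\min(N,n)/4$ and $t^2\le\min(N,n)\ln(er_0)$.

Suppose now that $r>r_0$. We may assume $\omega>0$. Scale $f$ so that $\omega=2$, and take all $b_i=1$. Define

$$\beta=\sqrt{\frac{\ln r}{4n}}<\frac12,\qquad M=2r^{1/4},\qquad \chi(y)=\min(e^{\beta y},M),\qquad \psi(y)=\beta\int_{-\infty}^y\chi .$$

The function $\psi$ is admissible in Lemma 1, and $\psi(y)\le e^{\beta y}$. Both $\psi$ and $\chi$ are $\beta M$-Lipschitz. Put

$$s_0(x)=-\frac1\beta\sum_i\ln\cosh(\beta x_i),\qquad y_x(v)=s_0(x)-v\cdot x .$$

Then $|s_0|\le n$, and

$$p_x(v):=e^{\beta y_x(v)}=\prod_i\big(1-v_i\tanh\beta x_i\big).$$

For a uniformly random vertex $v$ we have

$$\mathbf Ep_x=1,\qquad |\mathbf E\,v_ip_x|\le\beta,\qquad \mathbf Ep_x^2\le e^{\beta^2n}=M/2 .$$

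Since $(p-M)_+\le p^2/(4M)$, it follows that

$$\mathbf E\,\psi(y_x)\le1,\qquad \mathbf E\,(1\pm v_i)\chi(y_x)\ge1-\beta-\tfrac14\ge\tfrac14 . \tag{2.3}$$

Choose the $N$ listed vertices independently and uniformly. We show that (2.3) nearly holds for the list, simultaneously for all $x$. Let

$$D_0=\sup_x\big(\langle\psi(y_x)\rangle-\mathbf E\psi(y_x)\big),$$

$$D_i^\pm=\sup_x\big(\mathbf E(1\pm v_i)\chi(y_x)-\langle(1\pm v_i)\chi(y_x)\rangle\big).$$

We have

$$\mathbf E\sup_x\sum_j\epsilon_jy_x(v^j)\le n\,\mathbf E\Big|\sum_j\epsilon_j\Big|+\sum_i\mathbf E\Big|\sum_j\epsilon_jv^j_i\Big|\le2n\sqrt N .$$

Apply symmetrization, and then contraction conditionally on the list with $K=2\beta M$. Each of $D_0$ and $D_i^\pm$ has expectation at most

$$\frac{8\beta Mn}{\sqrt N}=8\,r^{-1/4}\sqrt{\ln r}\le\frac1{16},$$

provided $r_0$ is large enough.

Taking $x=0$ shows that $D_0\ge0$, so Markov's inequality gives $\Pr(D_0>1)\le1/16$. Changing one vertex changes $D_i^\pm$ by at most $2M/N$. Hence, again for large $r_0$,

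$$\Pr\big(D_i^\pm>\tfrac18\big)\le e^{-n\sqrt r/2048}\le e^{-4n}.$$

Since $1/16+2ne^{-4n}<1$, some list has $D_0\le1$ and all $D_i^\pm\le1/8$. It satisfies (2.1) with $B=2$ and $\eta=\beta/8$. Undoing the scaling, the loss is at most

$$\frac{8\omega}{\beta}=16\,\omega\sqrt{\frac n{\ln r}}\le16\sqrt2\,\frac{\omega n}t .\qquad\square$$

## 3 Limits of Splitting

We now allow an arbitrary form of size at most $N$. It is enough to examine its envelope at the center of the box.

For each subfunction choose a row $\ell_j$ that is largest at $x=0$. Put $\ell=\sum_j\ell_j$ and $g_j=f_j-\ell_j$. Then

$$f-\ell=\sum_jg_j,\qquad g_j\ge0,\qquad \ell(0)\ge L. \tag{3.1}$$

Each $g_j$ is monotone from the vertex of its chosen row. At most $N$ vertices occur, whether it is the subfunctions or the vertices that are limited. We place them in a list of length $N$, repeating entries if needed.

### 3.1 A Distribution Adapted to the Vertices

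We will average (3.1) against a density that varies slowly along each listed vertex. Such densities are the noise distributions of pure differential privacy. For $N\le n$, the next lemma is essentially the Laplace mechanism applied to a histogram [3]. For larger $N$, Hardt and Talwar [8] obtained the same order for random sign vectors. Our one-dimensional estimate is a version of the bounded shrinkage property of Johnstone and Silverman [9]. Sparse Laplace perturbations are also used in [19], and related densities are used for vector balancing in [5, 10]. We give a direct proof of the version needed here.

Write $D_v=\sum_iv_i\partial_i$, and let $\varphi$ be the standard normal density.

**Lemma 4** *For any $N\ge1$ and any $v^1,\dots,v^N\in\{\pm1\}^n$ there is a random vector $Y=\zeta+S$ with the following properties. The vector $\zeta$ is standard Gaussian. The vector $S$ is symmetric and independent of $\zeta$, with $\mathbf ES_i^2=2$. For every $j$ and every bounded $\Phi\in C^1(\mathbf R^n)$ with bounded gradient,*

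$$\big|\mathbf E\,D_{v^j}\Phi(Y)\big|\le6t\;\mathbf E|\Phi(Y)|. \tag{3.2}$$

**Proof.** Let $d=\min(n,N)$ and $p=d/N$. Set

$$S=d^{-1/2}\sum_jI_j\Lambda_jv^j .$$

Here $I_j$ is $1$ with probability $p$ and $0$ otherwise, $\Lambda_j$ has density $\frac12e^{-|u|}$, and all variables are independent. Then $\mathbf ES_i^2=2Np/d=2$.

Fix $j$. It suffices to write $Y=Y'+Uv^j$, where $U$ is independent of $Y'$ and has an absolutely continuous density $\rho$ with $|\rho'|\le6t\rho$. Conditioning on $Y'$ and integrating by parts then gives (3.2).

If $N\le n$, then $p=1$ and we take $U=\Lambda_j/\sqrt N$.

If $N>n$, let $\xi=\zeta\cdot v^j/\sqrt n$. This is standard normal and independent of the component of $\zeta$ orthogonal to $v^j$. Take $U=(\xi+I_j\Lambda_j)/\sqrt n$. The density of $\sqrt n\,U$ is

$$q=(1-p)\varphi+pk,\qquad k(u)=\tfrac12\mathbf Ee^{-|u-\xi|}.$$

We have $|k'|\le k$. Jensen's inequality gives

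$$k(u)\ge\tfrac12e^{-|u|-\mathbf E|\xi|}\ge\tfrac15e^{-|u|}.$$

Let $A=6\sqrt{\ln(e/p)}$. For $|u|\le A$ we have $|\varphi'|\le A\varphi$, and so $|q'|\le Aq$. For $|u|>A\ge6$ we have $2|u|e^{|u|}\le e^{u^2/4}$, and hence

$$|\varphi'(u)|\le\tfrac25|u|e^{-u^2/2}\le\tfrac15e^{-|u|}e^{-u^2/4}\le p\,k(u).$$

Thus $|q'|\le2pk\le Aq$ there too. Therefore $|\rho'|\le A\sqrt n\,\rho=6t\rho$. □

To move $Y$ into the box without disturbing monotonicity, choose $R>0$ and put

$$Z_i=\tanh(RY_i),\qquad W_i=R(1-Z_i^2).$$

The point $Z$ is symmetrically distributed, so $\mathbf E\,\ell(Z)=\ell(0)$ for affine $\ell$.

**Lemma 5** *If $g$ is a finite sum of nonnegative functions, each monotone from a listed vertex, then*

$$\sum_i\mathbf E\big[W_i\,|\partial_ig(Z)|\big]\le6t\;\mathbf E\,g(Z).$$

**Proof.** By the triangle inequality we need only treat one summand, monotone from $v$. Let $\Phi(y)=g(\tanh Ry_1,\dots,\tanh Ry_n)$. Then $-D_v\Phi(Y)=\sum_iW_i|\partial_ig(Z)|$, and (3.2) applies. □

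We also need the behavior as $R\to\infty$. Almost surely $|Z_i|\to1$. Given $S$, the coordinates of $Z$ are independent. For continuous $u$ on $[-1,1]$, a change of variables gives

$$\mathbf E\big[W_i\,u(Z_i)\mid S\big]=\int_{-1}^1u(z)\,\varphi\Big(\frac{\operatorname{artanh}z}R-S_i\Big)dz\ \longrightarrow\ \varphi(S_i)\int_{-1}^1u . \tag{3.3}$$

The convergence is bounded. By Jensen's inequality,

$$\mathbf E\,\varphi(S_i)\ge\frac{e^{-1}}{\sqrt{2\pi}}>\frac17 . \tag{3.4}$$

### 3.2 The Matching Lower Bound

A single quadratic is extremal at every size and on arbitrarily small boxes.

**Theorem 6** *Let $f(x)=-\|x\|_2^2$ on $[-h,h]^n$. Every gradient LP-form for $f$ of size at most $N$ has loss at least*

$$\frac{h^2n}{21\,t}=\frac{\omega n}{168\,t}.$$

**Proof.** By scaling we may take $h=1$. Apply Lemma 5 to $g=f-\ell$ from (3.1).

The function $\partial_if$ is odd, $\partial_i\ell$ is constant, and $W_i$ is even in $Z$. Averaging over $Z$ and $-Z$ therefore gives

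$$\mathbf E\big[W_i|\partial_if(Z)-\partial_i\ell|\big]\ge\mathbf E\big[W_i|\partial_if(Z)|\big].$$

Since $\mathbf E\,\ell(Z)=\ell(0)\ge L$, we obtain

$$\sum_i\mathbf E\big[W_i|\partial_if(Z)|\big]\le6t\,\big(\mathbf Ef(Z)-L\big). \tag{3.5}$$

So far we have used only that $f$ is even.

Let $R\to\infty$. By (3.3) with $u(z)=2|z|$, and by (3.4), the limit of the left side is at least $2n/7$. On the right, $\mathbf Ef(Z)\to-n=\min f$. Hence $\min f-L\ge n/(21t)$. Finally, $\omega=8h^2$. □

### Example

Convexity does not remove the obstruction. The function $f(x)=\exp(\|x\|_2^2-n)$ is convex, even and positive on $Q$, with $\omega=8$.

In (3.5), $\mathbf Ef(Z)\to1$. For the $i$th term on the left, condition on $S$ and use (3.3) with $u(z)=2|z|e^{z^2-1}$. The factors from the other coordinates tend to $1$. This gives

$$\tfrac27\,(1-e^{-1})\,n\le6t\,(1-L).$$

Every gradient LP-form of size at most $N$ therefore loses at least $n/(34t)-1$. At polynomial size this grows without bound, although all values of $f$ lie in $(0,1]$.

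## 4 Range Inclusions and Subdivision

The programs in [13] also contain a constant row for each subfunction, taken from an inclusion of its range. If exact ranges of arbitrary subfunctions were available, the one-term splitting would have no loss. A lower bound must therefore restrict these rows. We treat two separate restrictions.

### 4.1 Inexact Ranges

Suppose that any subfunction may have a constant row, but that this row underestimates by a fixed fraction of the range.

**Theorem 7** *There is an absolute constant $c>0$ with the following property. For each $n$ and $N$ there is a smooth $f$ on $Q$, with $\omega\le4$, such that for every $0<\theta\le1$ every form of size at most $N$ loses at least $c\,\theta n/t$, even if each subfunction has an additional constant row*

$$c_j\le\min f_j-\theta\,w(f_j(Q)).$$

**Proof.** Put $\tau=9t$ and $\varepsilon=n/(336\tau)$, and let

$$f(x)=\varepsilon\cos\Big(\sum_ix_i/\varepsilon\Big).$$

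Its minimum $-\varepsilon$ is attained at $\pm x^*$, where $x^*=(\pi\varepsilon/n)(1,\dots,1)\in Q$.

Choose rows as in (3.1), now including the constant rows, and append $(1,\dots,1)$ to the list of vertices. Since $t(n,N+1)\le\sqrt2\,t(n,N)$, Lemmas 4 and 5 hold with $\tau$ in place of $6t$.

Take $R=1$. Let $D$ denote differentiation in $Y$ along $(1,\dots,1)$, and put $W=\sum_iW_i$ and $K=\sum_iZ_i/\varepsilon$. Then $DK=W/\varepsilon$ and $0\le W\le n$. Since $\operatorname{sech}^2y\ge e^{-y^2}$ and $\mathbf EY_i^2=3$, we have $\mathbf EW\ge ne^{-3}\ge n/21$.

Define the linear functional

$$T(g)=\mathbf E\Big[g(Z)\Big(1-\frac{D\sin K}{2\tau}\Big)\Big].$$

We need four properties of $T$.

First, suppose $g\ge0$ is monotone from a listed vertex. The product rule and the two lemmas give

$$\big|\mathbf E[g\,D\sin K]\big|\le\big|\mathbf E\,D(g\sin K)\big|+\mathbf E|Dg|\le2\tau\,\mathbf Eg,$$

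where $g$ stands for $g(Z)$. So $T(g)\ge0$.

Second, $\frac12\le T(1)\le\frac32$ by (3.2). Also $T(x_i)=0$, because $D\sin K=(W/\varepsilon)\cos K$ is even in $Y$.

Third, $|D\sin K|/(2\tau)\le n/(2\tau\varepsilon)=168$. Hence $T(g)\ge-168\max g$ for every continuous $g\ge0$.

Fourth,

$$(f(Z)+\varepsilon)\,D\sin K=\frac W2+\varepsilon\,D\Big(\sin K+\frac14\sin2K\Big),$$

so (3.2) gives

$$T(f+\varepsilon)\le2\varepsilon-\frac n{84\tau}+\frac{5\varepsilon}8\le-\varepsilon .$$

Now put

$$T'(g)=\frac\theta{168}\,T(g)+\frac{g(x^*)+g(-x^*)}2 .$$

Then $1\le T'(1)\le2$ and $T'(\ell)=\ell(0)T'(1)$. By the first property, $T'$ is nonnegative on the residual of a chosen gradient row. The residual of a constant row is $f_j-\min f_j$ plus a constant of at least $\theta\,w(f_j(Q))$. By the third property, $T'$ is nonnegative on this residual as well.

Applying $T'$ to (3.1) gives

$$(\ell(0)+\varepsilon)\,T'(1)\le T'(f+\varepsilon)\le-\frac{\theta\varepsilon}{168}.$$

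Thus $L\le\ell(0)\le\min f-\theta\varepsilon/336$. □

### 4.2 Exact Envelopes

Relaxations in the manner of McCormick [12] can be very accurate for subfunctions of few variables. We now allow perfect accuracy for every subfunction that omits even one variable.

**Definition.** An *enriched form* may use arbitrary affine minorants as rows for any subfunction that is independent of at least one variable. The other subfunctions have gradient rows, and only they and their vertices count toward the size.

The permitted rows include exact range bounds and supporting hyperplanes of exact convex envelopes. We state the result for general boxes so that it applies to subdivisions.

**Theorem 8** *Let $n\ge2$, $N\ge1$ and $r_*>0$. For all sufficiently small $\varepsilon>0$, the function $f(x)=\varepsilon\sin(\sum_ix_i/\varepsilon)$ has the following property. On every box with half-widths $r_i\ge r_*$, every enriched form of size at most $N$ has*

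$$L\le\varepsilon-\frac1{150\,t}\sum_ir_i .$$

**Proof.** Map the box to $Q$, so that $f$ becomes $\varepsilon\sin(\alpha+\sum_ir_ix_i/\varepsilon)$ for some $\alpha$. In (3.1), let $g$ be the sum of the residuals of those subfunctions that depend on all the variables. The other residuals are nonnegative, so

$$\mathbf E\,g(Z)\le\varepsilon-L. \tag{4.1}$$

Let $\Delta_i$ be the forward difference in coordinate $i$ with step $d_i=\pi\varepsilon/r_i$. The operator $\Delta_1\cdots\Delta_n$ annihilates every function that omits a variable. Since $n\ge2$, it also annihilates affine functions. As $\Delta_if=-2f$, we obtain

$$\Delta_1\cdots\Delta_n\,g=(-2)^nf .$$

Let $P\subset Q$ be a box with sides $2d_1,\dots,2d_n$, and let $P_0$ be its lowest subbox with sides $d_1,\dots,d_n$. Fix $i$. For $x\in P_0$, the mixed difference of $g$ is a signed sum of $2^{n-1}$ differences in direction $i$. Each is bounded by the integral of $|\partial_ig|$ along the corresponding chord of $P$. Integrating over $P_0$ gives

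$$2^n\int_{P_0}|f|\le d_i\int_P|\partial_ig| .$$

The mean of $|f|$ on $P_0$ is $2\varepsilon/\pi$. Hence

$$\int_P|\partial_ig|\ge\frac{2r_i}{\pi^2}\operatorname{vol}P. \tag{4.2}$$

By (3.3) and (3.4), we can fix $R$ so that $\mathbf EW_i>1/4$ for all $i$. The point $Z$ has a continuous density $\rho$ on the interior of $Q$. Thus $R(1-x_i^2)\rho(x)$ is continuous and nonnegative there, with integral greater than $1/4$. On any sufficiently fine rectangular grid, its lower Riemann sum over the cells in the interior of $Q$ is at least $1/5$.

There are finitely many lists of $N$ vertices, so the required fineness depends only on $n$ and $N$. Since $d_i\le\pi\varepsilon/r_*$, the grid with sides $2d_i$ is fine enough once $\varepsilon$ is small in terms of $n$, $N$ and $r_*$. Summing (4.2) over its cells gives

$$\mathbf E\big[W_i|\partial_ig(Z)|\big]\ge\frac{2r_i}{5\pi^2}.$$

Lemma 5 and (4.1) now give $\sum_ir_i\le15\pi^2\,t\,(\varepsilon-L)$, and $15\pi^2<150$. □

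### 4.3 Subdivision

Call a finite cover of $Q$ by subboxes *$\delta$-accurate* if each box carries a form with $L\ge\min_Qf-\delta$. The splitting and the vertices may vary from box to box. The preceding results determine the base of the exponential in the number of boxes, up to a constant factor.

**Corollary 9** *Let $n\ge2$, $1\le N\le2^n$ and $\delta>0$, and consider functions $f\in C^1(Q)$ with all $|\partial_if|\le1$. Every such function has a $\delta$-accurate cover, with gradient LP-forms of size at most $N$, by*

$$\Big\lceil\frac{4Cn}{t\,\delta}\Big\rceil^n$$

*boxes. For some such function, every $\delta$-accurate cover with enriched forms of size at most $N$ has at least*

$$\Big(\frac n{300\,t\,\delta}\Big)^n$$

*boxes.*

**Proof.** On a cube of half-width $r$ we have $\omega\le4r$. The first claim follows from Theorem 3 on a uniform grid.

For the second claim, put $\nu=(300t\delta/n)^n$. We may assume $\nu<1$. Take $f$ from Theorem 8 with $r_*=\nu$ and $\varepsilon\le\delta/2$. A subbox occupies the fraction $\prod_ir_i$ of $Q$. If some $r_i<\nu$, this fraction is less than $\nu$. Otherwise $L\ge-\varepsilon-\delta$ forces $\sum_ir_i\le300t\delta$, and the arithmetic–geometric mean inequality gives $\prod_ir_i\le\nu$. A cover therefore needs at least $1/\nu$ boxes. □

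## 5 Discussion

The choice of splitting changes the order of accuracy of a gradient LP-form, and the choice of vertices alone does not. A bounded number of subfunctions leaves a worst-case loss of order $n\omega$ even if every vertex is used. The same holds for a bounded number of vertices with any number of subfunctions. When both grow, the loss falls as $N^{-1/2}$ until $N$ reaches the dimension, and only logarithmically after that. For small $\delta$, Corollary 9 shows that forms of linear size already reduce the worst-case number of boxes by a factor $(\Theta(\sqrt n))^n$.

The construction of Section 2 is not a bounding algorithm. Equation (2.2) contains $\min f$, the subfunctions are defined implicitly, and their gradient inclusions must be accurate enough to show the correct signs. It identifies the most that a method for rewriting the function could achieve. The lower bounds hold however the splitting and the gradient inclusions are computed.

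The lower bounds do require that gradient inclusions be taken over the whole box. They cannot extend to unrestricted use of Hansen's successive expansions [6], which are proposed as a refinement in [13, Section 3.1]. To see this, suppose $|\partial_nf|\le b$ on $Q$ and put $u=f-\min f+2b$. The two functions $\frac12(1\pm x_n)u$ sum to $u$. Each vanishes on a facet and is nondecreasing as $x_n$ moves away from that facet. With exact derivative ranges, its successive expansion from a vertex of that facet is nonnegative, so the loss is at most $2b$. For $-\|x\|_2^2$ this gives loss at most $4$ with two subfunctions. By Theorem 6, a gradient LP-form needs size $2^{\Omega(n)}$ to match it.

We have not optimized the constants. It would be useful to find classes of factorable functions for which a splitting with the accuracy of Theorem 2 can be constructed and verified efficiently. The known hardness of range computation [11] suggests that some restriction on the class will be needed.

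## References

[1] Araya, I., Neveu, B. and Trombettoni, G. An interval extension based on occurrence grouping. *Computing* **94** 173-188 (2012).

[2] Baumann, E. Optimal centered forms. *BIT* **28** 80-87 (1988).

[3] Dwork, C., McSherry, F., Nissim, K. and Smith, A. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography*, 265-284. Springer, Berlin (2006).

[4] G.-Tóth, B., Casado, L.G., Hendrix, E.M.T. and Messine, F. On new methods to construct lower bounds in simplicial branch and bound based on interval arithmetic. *J. Global Optim.* **80** 779-804 (2021).

[5] Guo, S., Fang, E.X. and Lu, J. Vector balancing via directional total variation. arXiv:2609.11189 (2026).

[6] Hansen, E.R. On solving systems of equations using interval arithmetic. *Math. Comp.* **22** 374-384 (1968).

[7] Hansen, P., Lagouanelle, J.-L. and Messine, F. Comparison between Baumann and admissible simplex forms in interval analysis. *J. Global Optim.* **37** 215-228 (2007).

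[8] Hardt, M. and Talwar, K. On the geometry of differential privacy. In *Proc. 42nd ACM Symposium on Theory of Computing* (2010). arXiv:0907.3754.

[9] Johnstone, I.M. and Silverman, B.W. Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* **32** 1594-1649 (2004).

[10] Karingula, S.R. and Lovett, S. An elementary proof of the Komlós conjecture. arXiv:2609.20979 (2026).

[11] Kreinovich, V., Lakeyev, A., Rohn, J. and Kahl, P. *Computational Complexity and Feasibility of Data Processing and Interval Computations.* Kluwer, Dordrecht (1998).

[12] McCormick, G.P. *Nonlinear Programming: Theory, Algorithms, and Applications.* Wiley, New York (1983).

[13] Mentzer, S.G. LP-form inclusion functions for global optimization. *Computers Math. Applic.* **21**(6/7) 51-65 (1991).

[14] Messine, F. and Lagouanelle, J.-L. Enclosure methods for multivariate differentiable functions and application to global optimization. *J. Universal Computer Science* **4** 589-603 (1998).

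[15] Neumaier, A. *Interval Methods for Systems of Equations.* Cambridge University Press, Cambridge (1990).

[16] Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms.* Cambridge University Press, Cambridge (2014).

[17] Spencer, J. Six standard deviations suffice. *Trans. Amer. Math. Soc.* **289** 679-706 (1985).

[18] Tuy, H. Monotonic optimization: Problems and solution approaches. *SIAM J. Optim.* **11** 464-494 (2000).

[19] Zou, Z. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721 (2026).
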